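\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\floats}{\mathbb{F}}
\newcommand{\grad}[1]{\widetilde{\nabla f_{#1}}}
\DeclareMathOperator{\acc}{acc}

\title{SGD Through the Lens of Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Schwartzman's theorem that stochastic gradient descent (SGD) reaches accuracy $1-\eps$ on its dataset if, in some fraction of the epochs, the steps improve the batch accuracy on average and the models compute simple functions. The original proof is an entropy compression argument. Ours rests on one observation: a reversible step permutes the finite set of models, so a uniformly random model stays uniformly random and is \emph{independent of the batches it was trained on}. Hoeffding's inequality and a telescoping sum then give the theorem. The conclusion is stronger than the original one, and the assumption on simple functions is not needed.
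\end{abstract}

\section{Introduction}
Most convergence guarantees for stochastic gradient descent (SGD) on non-convex problems are tied to a particular kind of model. Schwartzman \cite{Sch} proved one that makes no reference to the architecture. It says that SGD cannot keep making \emph{local progress}, meaning improvement on the current batch, without making \emph{global progress} on the dataset. The proof shows that a long run with local progress would compress its own random shuffles. It uses two encoding schemes, a case analysis to choose between them, several entropy estimates, and an accounting of Kolmogorov complexity across batches and epochs. We show that none of these is needed.

\paragraph{Overview of our results}
Let $X$ be a dataset of size $n$ and Kolmogorov complexity $K(X)$. Call an epoch \emph{good} if it has the following two properties, where $\beta=\beta'\eps$ is a progress parameter.
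\begin{enumerate}
\item On average over the epoch, a step raises the accuracy on its own batch by more than $\beta$.
\item The models in the epoch compute functions of Kolmogorov complexity at most $n\beta^3/512$.
\end{enumerate}
The main theorem of \cite{Sch} concerns randomly initialized SGD in finite precision, with smooth losses and large enough batches. It states that if a $\gamma$-fraction of the epochs are good, then with high probability SGD reaches accuracy $1-\eps$ within $O(\frac{K(X)}{\gamma n\beta^3})$ epochs. Goodness is a random event, so formally the assertion is that a longer run, with that fraction of good epochs and without the target accuracy, is unlikely.

We prove that such a run has probability at most $1/n^2$ \emph{with no lower bound on its length} (Theorem~\ref{thm:main}). In fact, even one epoch with the first property is that unlikely. This gives the theorem for every $\gamma$. It also shows that the theorem is best read as a limit on local progress under exactly reversible updates. It says nothing about implementations in which rounding makes the updates irreversible.

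Two conventions are used in the proof in \cite{Sch} without being repeated in its theorem, and we make them explicit. First, the initial model is uniformly random: the final counting step of \cite{Sch} treats it as an incompressible string as long as the description of a model. Second, ``$n$ sufficiently large'' includes $n\ge 20b/\beta$, where $b$ is the batch size: this is the step $\frac{\beta n}{4b}-1\ge\frac{\beta n}{5b}$ in Case~2 of that proof. We need only $n\ge 2b/\beta$, and some condition of this kind is necessary. In a supplement to the main proof we also treat other initializations. For any fixed incompressible initial model we recover the bound of \cite{Sch}, with $\beta^2$ in place of $\beta^3$.

\paragraph{Outline of our techniques}
A model that is independent of a random batch has nearly the same accuracy on the batch as on the whole dataset. The apparent obstacle is that the model \emph{after} a step was computed from the batch. But consider a toy example in which the model is a residue modulo $N$ and each batch adds some number to it. If the initial residue is uniform, it acts as a one-time pad, and the result reveals nothing about the batches. The same holds whenever each batch permutes the set of models, and reversibility on a finite set means exactly this.

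So, both before and after a step, we may replace the batch accuracy by the accuracy on $X$, at a small cost. The improvements in an epoch then telescope to at most $1$. This is too little to give each of the $n/b$ steps an average gain of $\beta$.

\paragraph{Related work}
The setting, the theorem and the reversibility of a small gradient step are due to Schwartzman \cite{Sch}, whose proof builds on the method of Moser and Tardos \cite{MT}. We know of no other proof. Hoeffding's inequality for the accuracy \emph{before} a step and a telescoping sum of accuracies both occur in \cite{Sch}. Our contribution is to notice that the same inequality applies \emph{after} the step, which removes the need for compression. General connections between encoding arguments and probabilistic ones are discussed in \cite{MMR,Shen}.

It is classical that doubly stochastic dynamics preserve the uniform distribution \cite[Chapter 4]{CT}. Maclaurin, Duvenaud and Adams \cite{MDA} point out that optimization in finite precision has to discard information. Stationary distributions have been used to control training at all times, for generalization by Harel et al.\ \cite{Harel} and for convergence by Tsipory et al.\ \cite{Tsipory}. Our supplement on other initializations is closer to \cite{Sch}. It replaces the two encodings used there by a union bound over simple functions, as in Occam's razor \cite{BEHW}, and by a forward and a backward martingale, in the spirit of Lyons and Zheng \cite{LZ}.

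\paragraph{Structure of the paper}
Section~\ref{sec:prelims} fixes the setting and Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:conventions}, on which that proof does not depend, examines the two conventions.

\section{Preliminaries}
\label{sec:prelims}
The dataset $X$ has $n\ge2$ elements. A batch is a subset of size $b$, and $m=n/b$ is the number of batches in an epoch. Models are stored in finite precision, so they lie in $\Omega=\floats^d$ for a finite set $\floats\subset\mathbb{R}$. Let $\acc(W,x)\in\{0,1\}$ indicate whether the model $W$ classifies $x$ correctly. For a function $g$ on $X$ we write $g(A)$ for its average over $A\subseteq X$. In particular, $\acc(W,A)$ is the accuracy of $W$ on $A$.

Let $\grad{B}$ be the numerically computed gradient of the loss on the batch $B$, and let $\alpha>0$ be the step size. The smoothness assumption of \cite{Sch} gives
\begin{equation}
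\label{eq:smooth}
\|\grad{B}(W)-\grad{B}(W')\|\le L\|W-W'\|\quad\text{for all }W,W'\in\Omega,\qquad\text{with }\alpha L<1.
\end{equation}
Our proofs use it only through the following form of the reversibility lemma of \cite{Sch}.

\begin{lemma}
\label{lem:perm}
For every batch $B$ there is a permutation $T_B$ of $\Omega$ such that $T_B(W)=W-\alpha\grad{B}(W)$ whenever the right side lies in $\Omega$.
\end{lemma}
\begin{proof}
If the step sends $W$ and $W'$ to the same point, then $\|W-W'\|\le\alpha L\|W-W'\|$, so $W=W'$. An injection from a subset of the finite set $\Omega$ into $\Omega$ extends to a permutation: match the leftover elements in lexicographic order.
\end{proof}

\paragraph{SGD}
The initial model $W_{1,1}$ is uniform on $\Omega$. Epoch $i$ draws an independent uniform shuffle $r_i$ of $X$, cuts it into batches $B_{i,1},\dots,B_{i,m}$, and sets
\[
W_{i,j+1}=T_{B_{i,j}}(W_{i,j})\quad(1\le j\le m),\qquad W_{i+1,1}=W_{i,m+1}.
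\]
The algorithm stops at the first model whose accuracy on $X$ is at least $1-\eps$. In the analysis we let the recursion continue regardless. The actual run is an initial segment of this sequence, so we never have to condition on not stopping.

\paragraph{Kolmogorov complexity}
We write $K(x\mid y)$ for the length of a shortest prefix program that computes $x$ from $y$, and $K(x)$ when there is no input. The main proof uses no property of $K$. The logarithm $\log$ is to base $2$.

\paragraph{Concentration bounds}
The only external result we use is Hoeffding's inequality for sampling without replacement.

\begin{theorem}[Hoeffding \cite{Hoe}]
\label{thm:hoeffding}
Let $Y$ be a finite set, let $g:Y\to\{0,1\}$, and let $A$ be a uniformly random subset of $Y$ of size $k\ge1$. For $\delta>0$, each of the events $g(A)-g(Y)\ge\delta$ and $g(Y)-g(A)\ge\delta$ has probability at most $e^{-2k\delta^2}$. Also, $\mathbb{E}\,e^{sk(g(A)-g(Y))}\le e^{s^2k/8}$ for every real $s$.
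\end{theorem}

\section{Convergence guarantees for SGD}
\label{sec:conv}
We fix a number of epochs $t\ge1$ and write $r=(r_1,\dots,r_t)$.

\paragraph{Notations}
Let $\lambda_{i,j}=\acc(W_{i,j},X)$. The local progress of epoch $i$ is
\[
P_i=\frac1m\sum_{j=1}^m\big(\acc(W_{i,j+1},B_{i,j})-\acc(W_{i,j},B_{i,j})\big).
\]

\paragraph{Assumptions}
Let $\beta=\beta'\eps\in(0,1]$, and let $n\ge2b/\beta$. We number the assumptions as in Section~3 of \cite{Sch}. The first two are properties of an epoch $i$, which is \emph{good} if it has both.
\begin{enumerate}
\item Local progress: $P_i>\beta$.
\item Simple functions: $K(\acc(W_{i,j},\cdot)\mid X)\le n\beta^3/512$ for $1\le j\le m$.
\item Batch size: $b\ge8\beta^{-2}\ln^2(tn^3)$.
\item Smoothness: \eqref{eq:smooth} holds for every batch.
\item Polynomial size: $K(X)$ and $d$ are $n^{O(1)}$.
\end{enumerate}

\paragraph{Bounding the local progress}
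The following claim takes the place of the compression argument. It concerns one model at a time; a pair of consecutive models may well determine the batch between them.

\begin{claim}
\label{claim:indep}
For each $i\le t$ and $j\le m+1$, the model $W_{i,j}$ is independent of $r$.
\end{claim}
\begin{proof}
Condition on any value of $r$. Then $W_{i,j}$ is the image of the uniform model $W_{1,1}$ under a fixed composition of permutations of $\Omega$. So it is uniform, whatever the value of $r$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Under Assumptions 3 and 4, with probability at least $1-1/n^2$ we have $P_i\le\beta$ for all $i\le t$.

Hence, for every $\gamma\in(0,1]$, the probability that SGD runs for $t$ epochs without reaching accuracy $1-\eps$, while Assumptions 1 and 2 hold in a $\gamma$-fraction of them, is at most $1/n^2$.
\end{theorem}
\begin{proof}
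Consider the errors made in replacing batch accuracy by accuracy on $X$, after and before a step:
\[
U_{i,j}=\acc(W_{i,j+1},B_{i,j})-\lambda_{i,j+1},\qquad V_{i,j}=\lambda_{i,j}-\acc(W_{i,j},B_{i,j}).
\]
The differences $\lambda_{i,j+1}-\lambda_{i,j}$ telescope, and $1/m\le\beta/2$, so
\begin{equation}
\label{eq:telescope}
P_i=\frac1m\sum_{j=1}^m(U_{i,j}+V_{i,j})+\frac{\lambda_{i,m+1}-\lambda_{i,1}}{m}\le\frac1m\sum_{j=1}^m(U_{i,j}+V_{i,j})+\frac\beta2.
\end{equation}
By Claim~\ref{claim:indep}, the batch $B_{i,j}$ is a uniform $b$-subset of $X$ given $W_{i,j+1}$, and also given $W_{i,j}$. By Theorem~\ref{thm:hoeffding} and Assumption~3, each of the $2tm$ errors therefore exceeds $\beta/4$ with probability at most $e^{-b\beta^2/8}\le1/(tn^3)$. So with probability at least $1-2m/n^3\ge1-1/n^2$ none of them does. In that case \eqref{eq:telescope} gives $P_i\le\beta$ for all $i\le t$.

The second statement follows because a $\gamma$-fraction of the epochs contains at least one epoch.
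\end{proof}

Taking $t=\lceil K(X)/(\gamma n(\eps\beta')^3)\rceil$ gives the main theorem of \cite{Sch}. Assumption~5 serves only to express the batch size without reference to $t$: when $1/\gamma$ is polynomial in $n$, it shows that some $b=\Theta(\beta^{-2}\log^2(n/\beta))$ satisfies Assumption~3.

\subsection{The role of the two conventions}
\label{sec:conventions}

\paragraph{Large batches}
Some upper bound on $b$ is necessary. Take $b=n$ even, $d=1$, $\floats=\{1,\dots,tn^2\}$ and the loss $-W/\alpha$, so that each step adds $1$ to the model. Let even models be correct on exactly the first half of $X$, and odd models nowhere. With probability $1-1/n^2$ the run stays in $\floats$ for $t$ epochs. For fixed $\beta<1/2$ and large $n$, every second epoch is good and $t$ may be any polynomial in $n$. Yet the accuracy never exceeds $1/2$.

In this example the step from the largest model would leave $\Omega$. If one instead requires the step to map \emph{all} of $\Omega$ into $\Omega$, then the theorem holds for every $b$, for a degenerate reason. By \eqref{eq:smooth}, when the other coordinates are fixed, the $\ell$-th coordinate after a step is a strictly increasing function of the $\ell$-th coordinate before it. The only strictly increasing map from $\floats$ to itself is the identity, so the model never moves. Theorem~\ref{thm:main} does not rely on this degeneracy, and its proof applies to any injective update rule.

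\paragraph{Other initial models}
To pass from a uniform initial model to a far from uniform one, we need a much smaller failure probability. Here Assumption~2 becomes useful. We keep Assumptions 3 and 4 and the condition $n\ge2b/\beta$, and put $u=n\beta^2/512$. Assumption~3 gives $u\ge\ln^2(tn^3)/64$, so $\log(tn)=o(u)$ as $n\to\infty$, uniformly in $t$. From now on $n$ is sufficiently large.

\begin{claim}
\label{claim:tail}
If $W_{1,1}$ is uniform, then for every integer $k\ge1$ the probability that at least $k$ of the $t$ epochs are good is at most $e^{-ku}$.
\end{claim}
\begin{proof}
Let $G$ be the set of functions $g:X\to\{0,1\}$ with $K(g\mid X)\le n\beta^3/512$. Counting programs gives $|G|\le2e^u$. A \emph{pass} consists of a uniformly random ordered partition of $X$ into batches $C_1,\dots,C_m$ and functions $g_1,\dots,g_m:X\to\{0,1\}$, where $g_j$ is determined by $C_1,\dots,C_{j-1}$. Call the pass \emph{biased} if
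\[
g_2,\dots,g_m\in G\qquad\text{and}\qquad\Big|\frac1m\sum_{j=1}^m\big(g_j(C_j)-g_j(X)\big)\Big|>\frac\beta4.
\]
We first bound the probability of this event. Let $R_j=C_j\cup\dots\cup C_m$ and $Z=\frac1m\sum_j(g_j(C_j)-g_j(R_j))$. Given the earlier batches, $C_j$ is a uniform $b$-subset of $R_j$. Applying the moment bound of Theorem~\ref{thm:hoeffding} $m$ times gives $\mathbb{E}\,e^{snZ}\le e^{s^2n/8}$. Markov's inequality with $s=\pm\beta/2$ then gives $|Z|\le\beta/8$, except with probability $2e^{-16u}$.

Each $R_j$ is a uniform subset of $X$ of size $(m-j+1)b$. So, except with probability $2m|G|e^{-4u}$,
\[
|g(R_j)-g(X)|\le\frac{\beta}{16}\sqrt{\frac{m}{m-j+1}}\qquad\text{for all }g\in G\text{ and all }j.
\]
For $j=1$ this holds for every function, since $R_1=X$. The average of the right side over $j$ is at most $\beta/8$, because $\sum_{\ell\le m}\ell^{-1/2}\le2\sqrt m$. Together, the two estimates show that a pass is biased with probability at most $p=6me^{-3u}$.

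Epoch $i$ can be read as a pass in two directions.
\begin{itemize}
\item \emph{Forward.} Condition on $W_{1,1}$ and $r_1,\dots,r_{i-1}$. Take $C_j=B_{i,j}$ and $g_j=\acc(W_{i,j},\cdot)$.
\item \emph{Backward.} Condition on $W_{t,m+1}$ and $r_{i+1},\dots,r_t$. Take $C_j=B_{i,m+1-j}$ and $g_j=\acc(W_{i,m+2-j},\cdot)$. The shuffle $r_i$ is still uniform by Claim~\ref{claim:indep}. The function $g_j$ is determined by undoing the later epochs and then the steps on $C_1,\dots,C_{j-1}$.
\end{itemize}
By \eqref{eq:telescope}, in a good epoch either the $V_{i,j}$ or the $U_{i,j}$ have average greater than $\beta/4$. The epoch is then biased forward or backward, respectively. So among $k$ good epochs, some $h=\lceil k/2\rceil$ are biased in the same direction. For a fixed direction and a fixed set of $h$ epochs, this has probability at most $p^h$, as we see by revealing the shuffles in that direction. Since $12tm\le e^u$, the total probability is at most $2(tp)^h\le e^{-2uh}\le e^{-ku}$.
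\end{proof}

For part (b) below we assume, as the encoding in \cite{Sch} does, that given $X$ a program of $O(\log n)$ bits can list $\Omega$ and evaluate steps and accuracies.

\begin{corollary}
\label{cor:init}
Let $W_{1,1}$ be independent of the shuffles and let $\Delta\ge0$. With probability at least $1-1/n^2$, the number of good epochs among the first $t$ is at most
\begin{itemize}
\item[(a)] $2\Delta/u$, if $W_{1,1}$ takes each value with probability at most $2^\Delta/|\Omega|$;
\item[(b)] $2(K(X)+\Delta)/u$, if $W_{1,1}$ is a fixed model with $K(W_{1,1})\ge\log|\Omega|-\Delta$.
\end{itemize}
\end{corollary}
\begin{proof}
In each part let $k$ be the least integer exceeding the stated bound. We may assume $k\le t$.

(a) The probability of any event is at most $2^\Delta$ times its probability under uniform initialization. By Claim~\ref{claim:tail}, the probability of at least $k$ good epochs is at most $2^\Delta e^{-ku}\le e^{-ku/2}\le1/n^2$.

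(b) Let $S$ be the set of initial models from which the probability of at least $k$ good epochs exceeds $1/n^2$. Claim~\ref{claim:tail} and Markov's inequality give $|S|\le n^2\,2^{-\lfloor ku\rfloor}|\Omega|$. The set $S$ can be enumerated from $X$ and the integers $t$, $k$, $b$, $\lfloor\beta n\rfloor$ and $\lfloor n\beta^3/512\rfloor$. Indeed, $nP_i$ is an integer, $G$ can be enumerated by running all short programs in parallel, and there are finitely many runs to inspect. Describe a member $w$ of $S$ by these data, the integer $\lfloor ku\rfloor$, and its index in the enumeration. This gives
\[
K(w)\le K(X)+\log|\Omega|-ku+O(\log(tn))\le K(X)+\log|\Omega|-ku/2<\log|\Omega|-\Delta.
\]
Hence $W_{1,1}\notin S$.
\end{proof}

An incompressible initial model has $\Delta=O(\log n)$, so $2\Delta/u\le1/2$. The number of good epochs is an integer, so part (b) bounds it by $4K(X)/u$. If a $\gamma$-fraction of the $t$ epochs are good, then $t=O(\frac{K(X)}{\gamma n\beta^2})$.

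\end{document}
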